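\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sse}{\subseteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\mQ}{m_{\cQ}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\depth}{depth}

\title{PAC Learning with Query Feedback by Nonadaptive Halving}
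\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hutton, Melrod and Shao on
realizable multiclass PAC learning with \emph{query feedback}: for a
non-trivial class of query dimension $D$, the sample complexity lies
between $\Omega((D+\log(1/\delta))/\eps)$ and $\widetilde O(D^2/\eps)$.
The main observation is that every set of candidate labels is halved by
a \emph{nonadaptive} batch of $\lceil 2D\rceil$ queries. The learner
asks a random query from the batch, learns to predict the answers, and
keeps the labels that match the predictions. Its analysis is a union
bound, and the resulting upper bound is smaller than the original one by
a factor logarithmic in the number of labels. Both terms of the lower
bound follow from one inequality.
\end{abstract}

\section{Introduction}\label{sec:introduction}

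A learner with bandit feedback guesses the label of each training
example and is told only whether the guess was right.
\citet{daniely2015} studied this model in the PAC setting, and
\citet{bds} characterized its sample complexity, up to logarithmic
factors, by the bandit DS dimension. \citet{hms} then considered more
general questions. In their model of \emph{query feedback}, a family
$\cQ$ of subsets of the $K$ labels is given. For each example, the
learner picks one set from $\cQ$ and is told whether the label lies in
it.

They attached to $\cQ$ and the hypothesis class $\calH$ a number $D$,
the query dimension, and proved a lower bound linear in $D$ and an upper
bound quadratic in $D$. The upper bound has to overcome a mismatch. The
dimension is defined by adaptive sequences of queries about one label,
while the learner gets a single query per example. Their proof converts
decision trees into weighted query distributions and decodes labels in
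the pseudometrics that these distributions induce. This suggests the
following question.

\begin{center}
\emph{Can the adaptivity in the query dimension be removed
combinatorially,\\ before any learning takes place?}
\end{center}

For the purpose of halving a list of candidates, it can. We use this to
give a simpler proof of the full theorem. The only result we quote is
the optimal PAC bound for ordinary binary classification, which the
original proof also uses.

\section{Overview and Main Results}\label{sec:overview}

Write $\mQ(\calH;\eps,\delta)$ for the number of examples needed to
reach error at most $\eps$ with probability at least $1-\delta$.
Definitions are in Sections~\ref{sec:model} and~\ref{sec:dimension}.
Logarithms are to base $2$.

\paragraph{Sample-complexity bounds.}
We prove the main theorem of \citet{hms} in the following form.

\begin{theorem}[Sample complexity with query feedback]\label{thm:main}
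Suppose that the query dimension $D$ is finite, and let
$0<\eps,\delta\le1/8$. Then\footnote{As in the original theorem, the
lower bound is for non-trivial classes
(Definition~\ref{def:nontrivial}).}
\[
 \frac{D+\log(1/\delta)}{280\,\eps}
 \le \mQ(\calH;\eps,\delta)
 \le O\!\left(\frac{D\log^2K}{\eps}
       \Bigl(D\log K+\log\frac1\delta\Bigr)\right).
\]
\end{theorem}

The upper bound in \citet[Theorem~6.2]{hms} is the same expression with
$\log^3K$ in place of $\log^2K$.

\paragraph{Balanced queries.}
\citet{hms} prove a second bound, linear in $D$, for query families that
can split a fixed fraction $\beta$ off every candidate set. We observe
that every family has this property with $\beta=1/(2D)$. One argument
therefore gives both upper bounds.

\subsection{Overview of the proof of Theorem~\ref{thm:main}}

\paragraph{Lower bound.}
We keep the hard distribution and the counting argument of
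\citet{bds} and \citet{hms}, in which one instance carries most of the
mass. We apply the count to each fixed sequence of training instances.
It shows that the learner fails with constant probability on
\emph{every} sequence with few visits to the remaining instances. The
number of such visits is binomial. Its mean gives the term $D/\eps$, and
its probability of being zero gives the term $\log(1/\delta)/\eps$. No
separate two-point construction is needed.

\paragraph{Upper bound.}
Like the earlier learners, ours halves a list of candidate labels at
each instance $\lceil\log K\rceil$ times. The simplification is in how a
list is halved. \citet{hms} take four steps:
\begin{enumerate}
\item they build a tree that identifies every label, and bound its depth
by an induction with harmonic numbers;
\item they weight its nodes to obtain a pseudometric on labels, and show
that small balls contain at most half of the list;
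\item they decode a learned response predictor to the nearest label and
keep a ball around that label;
\item they bound the chance of losing the target by the triangle
inequality and Markov's inequality.
\end{enumerate}

We use none of these. However a list is partitioned, at most one part
contains more than half of it. A strategy that only wants to halve the
list thus has a single part left to split at any time, and all its
queries can be written down in advance. This gives a batch of
$b=\lceil2D\rceil$ queries such that any vector of answers, right or
wrong, is matched by at most half of the list. A predictor with error
$\gamma$ on a uniformly random query of the batch answers the whole batch
correctly outside a set of instances of mass at most $b\gamma$. So the
learner can treat the predicted answers as true.

\section{Related Work}\label{sec:related}

\paragraph{Bandit and query feedback.}
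The model, the query dimension, balanced families and the theorem are
due to \citet{hms}, whose proof is the only earlier one we know. We also
take from them the idea of training a binary classifier on
instance--query pairs in each stage. Learning through successively
halved lists is the ListCascade principle of \citet{bds}, later refined
by \citet{zyw}. The lower-bound distribution is the weighted version,
due to \citet{bds}, of the construction of \citet{ehkv}. Our
Section~\ref{sec:lower} is a shorter arrangement of these existing
lower-bound ideas.

\paragraph{Exact learning and decision trees.}
Answering each query as the majority of the candidates would, and
halving the candidates by testing those answers, are classical devices
\citep{moshkov,hegedus}. So is greedy splitting \citep{arkin}. The
closest statements to our Lemmas~\ref{lem:balanced} and~\ref{lem:batch}
are Lemmas~5 and~7 of \citet{bm}. These relate the most even available
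split to the depth of an identification tree and to the extended
teaching dimension. Our lemmas adapt those arguments to partial
refinement and to halving. What we add is their application to the query
dimension, where they make metric decoding unnecessary.

\paragraph{Reductions to binary classification.}
A batch of queries is an output code in the sense of \citet{db}, chosen
separately for each instance. Bounding the multiclass error by the code
length times the average binary error is standard for such codes
\citep{allwein}. Lemma~\ref{lem:response} appears in \citet{hms} and is a
form of the dimension comparisons of \citet{bchl}. For completeness we
prove it, using the usual recursion for multiclass Sauer lemmas
\citep{natarajan,hl}.

\section{Model}\label{sec:model}

Throughout, $\cY$ is a finite set of $K\ge2$ labels,
$\calH\sse\cY^{\cX}$ is a nonempty class on an instance space $\cX$, and
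$\cQ\sse2^{\cY}$ is the query family. Put
$\calH(x):=\{h(x):h\in\calH\}$. We make the customary measurability
assumptions.

\subsection{Learning with query feedback}

A distribution $\cD$ on $\cX$ and a target $h^*\in\calH$ are hidden from
the learner. Each round presents a fresh instance $X\sim\cD$. Using $X$,
the earlier rounds and its own random coins, the learner selects
$A\in\cQ$ and sees $\indic{h^*(X)\in A}$. At the end it returns any
function $\widehat h\colon\cX\to\cY$. The \emph{error} of $\widehat h$ is
$\cD(\{x:\widehat h(x)\ne h^*(x)\})$.

\begin{definition}[Sample complexity]
The number $\mQ(\calH;\eps,\delta)$ is the least $m$ such that some
$m$-round learner has error at most $\eps$ with probability at least
$1-\delta$, whatever $\cD$ and $h^*$ are.
\end{definition}

\section{Combinatorial Dimension}\label{sec:dimension}

We recall the definitions of \citet{hms} and then derive the two
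consequences of finite query dimension that the learner needs.

\subsection{Query refinement}

A \emph{$\cQ$-decision tree} $T$ is a finite binary tree with a query
$A\in\cQ$ at each internal node, where a label $y$ is routed according
to $\indic{y\in A}$. Its depth is the largest number of queries on a
path. Grouping the labels of $C\sse\cY$ by the leaf they reach gives a
partition $\Pi_T(C)$ into nonempty \emph{cells}.

\begin{definition}[Query-refinement cost]
For $|C|=1$ let $\rho(C):=0$. For $|C|\ge2$ let
\begin{equation}\label{eq:rho}
 \rho(C):=\inf_{T:\,|\Pi_T(C)|\ge2}\ \depth(T)\,
          \frac{|C|-1}{|\Pi_T(C)|-1},
\end{equation}
where $T$ ranges over $\cQ$-decision trees and $\inf\varnothing=\infty$.
\end{definition}

\subsection{The query dimension}

A \emph{witness} on distinct instances $x_1,\dots,x_d$ is a nonempty set
$W\sse\{(h(x_1),\dots,h(x_d)):h\in\calH\}$. Its \emph{$i$-lines} are the
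label sets $\{u_i:u\in W,\ u_{-i}=v_{-i}\}$ for $v\in W$, where $v_{-i}$
omits coordinate $i$. Let $r_i(W)$ be the least value of $\rho$ on an
$i$-line.

\begin{definition}[Query dimension]
The \emph{query dimension} $D=D_{\cQ}(\calH)$ is the supremum of
$\sum_i r_i(W)$ over all witnesses $W$.
\end{definition}

Each tree in \eqref{eq:rho} has depth at least $1$ and at most $|C|$
cells. Also, a nonempty subset of $\calH(x)$ is a witness on the one
instance $x$. Hence
\begin{equation}\label{eq:basic}
 1\le\rho(C)\le D
 \qquad\text{whenever } C\sse\calH(x),\ |C|\ge2 .
\end{equation}
If $D=0$, then $\calH$ has one member and no examples are needed. We
assume from now on that $0<D<\infty$. Some line then has at least two
labels, so \eqref{eq:basic} gives $D\ge1$ and $\cQ\ne\varnothing$.

\subsection{Balanced query families}

\begin{definition}[Balanced query family]
For $0<\beta\le1/2$, call $\cQ$ \emph{$\beta$-balanced} if for all
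$x\in\cX$ and $C\sse\calH(x)$ with $|C|\ge2$ there is $A\in\cQ$ with
$\min\{|C\cap A|,|C\setminus A|\}\ge\beta|C|$.
\end{definition}

\begin{lemma}[Finite dimension implies balance]\label{lem:balanced}
The family $\cQ$ is $\frac1{2D}$-balanced.
\end{lemma}

\begin{proof}
Fix $C\sse\calH(x)$ with $|C|\ge2$, and let
$s:=\max_{A\in\cQ}\min\{|C\cap A|,|C\setminus A|\}$. In any tree $T$,
follow the path that answers each query as the majority of $C$ does,
breaking ties arbitrarily. At most $s$ labels of $C$ leave this path at
each node, and those that never leave form at most one cell. Thus
$|\Pi_T(C)|-1\le s\cdot\depth(T)$. By \eqref{eq:rho} and
\eqref{eq:basic}, $sD\ge s\rho(C)\ge|C|-1\ge|C|/2$.
\end{proof}

\subsection{The extended response class}

For $h\in\calH$, let $f_h(x,A):=\indic{h(x)\in A}$. These functions form
a binary class $\cR:=\{f_h:h\in\calH\}$ on $\cX\times\cQ$. A standard
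count, given in Appendix~\ref{app:response}, bounds its VC dimension.

\begin{lemma}[VC dimension of the response class]\label{lem:response}
$\VC(\cR)\le5D\log K$.
\end{lemma}

\section{Algorithm and Analysis}\label{sec:analysis}

We state the two halves of Theorem~\ref{thm:main} separately and prove
them in turn.

\begin{definition}[Non-trivial class]\label{def:nontrivial}
Call $\calH$ \emph{non-trivial} if $0<D<\infty$ and some witness $W$ on
at least two instances has $\sum_ir_i(W)=D$.\footnote{The condition
$D>0$ is tacit in \citet{hms}, whose proof uses it, and explicit in the
analogous definition of \citet{bds}. The lower bound is false without
it, since $D=0$ gives $\mQ=0$.}
\end{definition}

\begin{theorem}[Sample-complexity upper bound]\label{thm:upper}
If $D<\infty$ and $\eps,\delta\in(0,1/2)$, then
\[
 \mQ(\calH;\eps,\delta)
 =O\!\left(\frac{D\log^2K}{\eps}
       \Bigl(D\log K+\log\frac1\delta\Bigr)\right).
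\]
If $\cQ$ is $\beta$-balanced, the first factor $D$ can be replaced by
$1/\beta$.
\end{theorem}

\begin{theorem}[Sample-complexity lower bound]\label{thm:lower}
If $\calH$ is non-trivial and $0<\eps,\delta\le1/8$, then
\[
 \mQ(\calH;\eps,\delta)\ge\frac{D+\log(1/\delta)}{280\,\eps}.
\]
\end{theorem}

\subsection{Proof of the upper bound}\label{sec:upper}

Let $\cQ$ be $\beta$-balanced and put $b:=\lceil1/\beta\rceil$. By
Lemma~\ref{lem:balanced}, we may always take $b=\lceil2D\rceil$.

\begin{lemma}[Nonadaptive halving]\label{lem:batch}
For every $C\sse\calH(x)$ there is a \emph{batch} of queries
$A_1,\dots,A_b\in\cQ$, not necessarily distinct, such that at most
$\max\{1,|C|/2\}$ labels $y\in C$ share any one answer vector
$(\indic{y\in A_j})_{j\le b}$.
\end{lemma}

\begin{proof}
Assume $|C|\ge2$, since otherwise any queries will do. Choose the
queries one by one. Those chosen so far partition $C$ according to their
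answers, and at most one part $B$ is \emph{large}, meaning
$|B|>|C|/2$. If no part is large, the remaining queries are arbitrary.
Otherwise $|B|\ge2$, and we choose a query with at least
$\beta|B|>\beta|C|/2$ labels of $B$ on each side. Any large part of the
new partition is one of these two sides, so it is smaller than $B$ by
more than $\beta|C|/2$. A large part after $b$ queries would therefore
have fewer than $|C|-b\beta|C|/2\le|C|/2$ labels, which is impossible.
\end{proof}

\paragraph{The learner.}
Fix one batch for each such set $C$. Let $S:=\lceil\log K\rceil$ and
$\gamma:=\eps/(bS)$. By Fact~\ref{fact:binary} and
Lemma~\ref{lem:response}, there is a binary learner for $\cR$ that
reaches error at most $\gamma$ with probability at least $1-\delta/S$
from
\[
 n=O\!\left(\frac{D\log K+\log(S/\delta)}{\gamma}\right)
\]
labeled examples.

\begin{algorithm}[Learning by nonadaptive halving]\label{alg:main}
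Start with $C_0(x):=\calH(x)$ for all $x$. For $t=1,\dots,S$:
\begin{enumerate}
\item Write $A_{t,1}(x),\dots,A_{t,b}(x)$ for the batch of $C_{t-1}(x)$.
\item At each of $n$ fresh instances $X$, ask $A_{t,J}(X)$, where $J$ is
an independent uniform index in $\{1,\dots,b\}$. Run the binary learner
on the pairs $(X,A_{t,J}(X))$, labeled by the responses, to get
$g_t\colon\cX\times\cQ\to\{0,1\}$.
\item Keep the labels that match the predicted answers:
\[
 C_t(x):=\bigl\{y\in C_{t-1}(x):
   \indic{y\in A_{t,j}(x)}=g_t(x,A_{t,j}(x))\text{ for all }j\le b\bigr\}.
\]
\end{enumerate}
Let $\widehat h(x)$ be an element of $C_S(x)$, or a fixed default label
if $C_S(x)$ is empty.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:batch}, $|C_t(x)|\le\max\{1,K/2^t\}$, so
$|C_S(x)|\le1$. Let
\[
 E_{t,j}:=\bigl\{x:g_t(x,A_{t,j}(x))\ne f_{h^*}(x,A_{t,j}(x))\bigr\}.
\]
If $x$ lies in no $E_{t,j}$, then $h^*(x)$ is never removed from the
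list, and so $\widehat h(x)=h^*(x)$.

Given the earlier stages, the pairs used in stage $t$ are i.i.d.\ and
are labeled by $f_{h^*}\in\cR$. The error of $g_t$ under their
distribution is exactly $\frac1b\sum_j\cD(E_{t,j})$, so this quantity
exceeds $\gamma$ with probability at most $\delta/S$. Hence, with
probability at least $1-\delta$, the error of $\widehat h$ is at most
\[
 \sum_{t=1}^S\sum_{j=1}^b\cD(E_{t,j})\le Sb\gamma=\eps .
\]
Since $\log S\le D\log K$, the number of rounds is
\[
 Sn=O\!\left(\frac{b\log^2K}{\eps}
       \Bigl(D\log K+\log\frac1\delta\Bigr)\right).
\]
The choices $b=\lceil2D\rceil$ and $b=\lceil1/\beta\rceil$ give the two
claims.
\end{proof}

\subsection{Proof of the lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a witness $W$ on $x_1,\dots,x_d$ as in
Definition~\ref{def:nontrivial}. Write $r_i:=r_i(W)$ and order the
instances so that $r_1$ is smallest. Then
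$R:=\sum_{i\ge2}r_i\ge D/2>0$. Define
\[
 \cD(x_1):=1-4\eps,\qquad \cD(x_i):=4\eps r_i/R\quad(i\ge2).
\]
For each $v\in W$ fix a hypothesis $h_v$ realizing $v$. The target is
$h_U$, where $U$ is uniform on $W$ and independent of the instances and
of the learner's coins. Consider an $m$-round learner that meets the
$(\eps,\delta)$ guarantee. Let $N_i$ count the rounds at $x_i$, so that
$N:=\sum_{i\ge2}N_i$ is binomial with parameters $m$ and $4\eps$. We
claim that
\begin{equation}\label{eq:visits}
 \Pr[N\le R/16]\le4\delta .
\end{equation}

Fix the instance sequence and the coins, leaving only $U$ random. Take
$i\ge2$ with $r_i>0$ and condition on $U_{-i}$. Then $U_i$ is uniform on
an $i$-line $L$ with $\rho(L)\ge r_i>0$, and in particular $|L|\ge2$.
The answer to any query at another instance is now determined, so the
run of the learner branches only in its $N_i$ rounds at $x_i$. It is
thus a $\cQ$-decision tree $T$ of depth at most $N_i$ applied to $U_i$,
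and the leaf determines $\widehat h(x_i)$. This prediction is right for
at most one label in each cell, and \eqref{eq:rho} gives
$|\Pi_T(L)|\le1+N_i|L|/r_i$. Dividing by $|L|$ and averaging over
$U_{-i}$,
\[
 \Pr_U\bigl[\widehat h(x_i)=U_i\bigr]\le\frac12+\frac{N_i}{r_i}.
\]
Therefore $Z:=\sum_{i\ge2}r_i\indic{\widehat h(x_i)=U_i}$ satisfies
$\E_UZ\le R/2+N$.

The error of $\widehat h$ is at least $4\eps(1-Z/R)$, so error at most
$\eps$ requires $Z\ge3R/4$. If $N\le R/16$, Markov's inequality bounds
the probability of this by $(9/16)/(3/4)=3/4$. Averaging over sequences
and coins, the learner fails with probability at least
$\frac14\Pr[N\le R/16]$. This proves \eqref{eq:visits}.

Both terms now follow. Since $4\delta\le1/2$, \eqref{eq:visits} gives
\[
 4\eps m=\E N\ge\frac12\cdot\frac R{16}\ge\frac D{64}.
\]
Since $1-u\ge2^{-2u}$ for $0\le u\le1/2$, it also gives
\[
 4\delta\ge\Pr[N=0]=(1-4\eps)^m\ge2^{-8\eps m},
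\]
so $8\eps m\ge\log(1/\delta)-2\ge\frac13\log(1/\delta)$. Together,
$D+\log(1/\delta)\le(256+24)\eps m$.
\end{proof}

\section{Discussion}

The upper bound uses only two kinds of witness. Witnesses on a single
instance bound the batch size, and products of two-element sets bound
the VC dimension of the response class. Each kind contributes one factor
of $D$. The lower bound, in contrast, uses arbitrary witnesses. Our
argument saves a factor of $\log K$, but it does not address the factor
of order $D$ between the two bounds, which is the main question raised
by \citet{hms}.

\appendix

\section{Learning-Theoretic Background}\label{app:background}

A class of binary functions \emph{shatters} a finite set if it realizes
every labeling of that set. Its \emph{VC dimension} is the supremum of
the sizes of the sets it shatters. The following theorem about fully
labeled binary examples is the one result we use without proof.

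\begin{fact}[{\citealp{hanneke}}]\label{fact:binary}
Let $\mathcal F$ be a nonempty binary class of VC dimension at most
$V<\infty$, and let $\gamma,\eta\in(0,1/2)$. There are a sample size
$n=O((V+\log(1/\eta))/\gamma)$, with a universal implied constant, and a
learner with the following property. For every distribution and every
$f\in\mathcal F$, given $n$ i.i.d.\ points labeled by $f$, the learner
returns a binary function whose error is at most $\gamma$ with
probability at least $1-\eta$. The output need not lie in $\mathcal F$.
\end{fact}

\section{Proof for the Extended Response Class}\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Say that $W\sse\cY^\ell$ \emph{has a $k$-cube} if its projection to some
$k$ coordinates contains a product of $k$ two-element sets. We show by
induction on $\ell$ that, for all integers $k\ge0$,
\begin{equation}\label{eq:growth}
 W\text{ has no }(k+1)\text{-cube}
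 \quad\Longrightarrow\quad |W|\le(3/2)^\ell K^{2k}.
\end{equation}
If $\ell=0$ or $k=0$, then $|W|\le1$. Otherwise let $W'$ be the
projection of $W$ that omits the last coordinate. For each pair
$\{y,z\}$ of distinct labels, let $W_{yz}:=\{u:(u,y),(u,z)\in W\}$. Then
$W'$ has no $(k+1)$-cube and $W_{yz}$ has no $k$-cube. A vector of $W'$
with $p$ extensions in $W$ belongs to $\binom p2\ge p-1$ of the sets
$W_{yz}$. Hence
\[
 |W|\le|W'|+\sum_{\{y,z\}}|W_{yz}|
 \le(3/2)^{\ell-1}\Bigl(K^{2k}+\tbinom K2K^{2k-2}\Bigr)
 \le(3/2)^\ell K^{2k}.
\]

Now suppose that $\cR$ shatters $q$ instance--query pairs. They involve
$\ell\le q$ distinct instances, and we let $W\sse\cY^\ell$ be the
restriction of $\calH$ to these. The labels determine the responses, so
$|W|\ge2^q$. A $k$-cube of $W$ is a witness on $k$ instances whose lines
all have two labels, so $k\le D$ by \eqref{eq:basic}. Applying
\eqref{eq:growth} with $k=\lfloor D\rfloor$ gives
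$2^q\le(3/2)^qK^{2D}$. Thus $q\le2D\log K/\log(4/3)\le5D\log K$.
\end{proof}

\end{document}
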